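# PERIODIC SPLINES AND UNIFORM SATURATION

Claude

*Autonomous unpublished manuscript*

The supremum norm of the bias of a periodic smoothing spline is studied for an arbitrary design and a real constant coefficient differential operator $L$ of order $\nu$. For fixed $L$, the largest bias over the class $\|L^*Lh\|\le 1$ is shown to have exact order $\ell^{2\nu}$ whenever an explicit bandwidth $\ell$ is small. A necessary and sufficient condition on the design for full saturation follows. The largest factor by which this bias can exceed the natural mean square bound is then found, up to absolute constants. On lattices it is $\log 2\nu$ for $L=d^\nu/dx^\nu$, and $\nu$ for the worst $L$. Over all designs it is $\nu^{1/2}$ for $L=d^\nu/dx^\nu$. It is bounded over all designs and all $L$ together if, and only if, $\nu\le3$.

**1. Introduction.** The mean square bias of a smoothing spline can be bounded by Hilbert space methods, but whether a peak of a regression function or spectrum is reproduced depends on the largest bias. This paper treats the largest bias of periodic $L$ splines. The observations may lie on a lattice, be continuous, or be distributed according to any other measure.

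Let $Sh$ be the smoothing spline to $h$ with parameter $\lambda$, defined in Section 2. For $2n$ equally spaced points, the saturation theorem of Cogburn and Davis ([5], Theorem 5) gives

$$\|h-Sh\|\le C_L\,(\lambda^{-2\nu}+n^{-2\nu})\sum_k(1+k^{2\nu})|\hat h(k)| \tag{1}$$

for large $n$, with a companion bound for continuous observation. (We quote the form reached in their proof.) This requires a lattice and an absolutely convergent Fourier series for $h^{(2\nu)}$, and the dependence of the constant on $L$ and $\nu$ is left open.

Later work has mostly fixed $L=D^\nu$, where $D=d/dx$. Silverman [15] and Nychka [11] describe the weight function for designs close to a regular density, and Anderssen, de Hoog and Wahlbin [1] study pointwise stability in the cubic case with unequal spacing. Eggermont and LaRiccia [7] obtain uniform error bounds on an interval, with bias term $\lambda^{-\nu}$, for random designs with density bounded above and below. Schwarz and Krivobokova [14] expand the bias to the full order for equal spacing and Hölder continuous $h^{(2\nu)}$. For the limiting case of interpolation see Hall and Meyer [8]. General penalties cannot be reduced to these by equivalence of norms, since Hou and Li [9] show that an equivalent Sobolev norm may spoil the uniform order of the bias.

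We replace the series in (1) by $\|L^*Lh\|$, which must be finite if the full order is to be attained on increasingly fine lattices. For lattices the constant then becomes an absolute multiple of $\nu$, whatever the coefficients of $L$, once $n^{-2\nu}$ is replaced by the corresponding aliasing sum. For $L=D^\nu$ it becomes a multiple of $\log2\nu$ (Section 3). For fixed $L$, Section 4 gives the exact order of the bias for every design of small bandwidth, with no assumption of a density, a mesh ratio or comparable weights. Section 5 shows that our rates of growth in $\nu$ cannot be improved, and that a constant free of both the design and $L$ exists only for $\nu\le3$.

Several ideas are borrowed. Vogt [16] compares the $L_\infty$ and $L_2$ norms of a Green's operator of second order, and Theorem 1 is a periodic relative of the weighted estimates used there and by Davies [6]. That the supremum norm gain of a rational filter exceeds its mean square gain by at most a multiple of its degree is known from Boyd and Doyle [4] and from the theory of Hankel operators [12]. This essentially covers continuous observation, but the bias of a lattice spline is not a convolution. Logarithmic growth is familiar from the Dirichlet kernel and from cardinal interpolation [13]. Other debts are noted where they occur.

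Below, $C$ and $c$ are positive absolute constants, and $C_L$ and $c_L$ depend only on $L$. We put $dm=dx/2\pi$ on the circle and write $\|h\|_p$ for the norm of $L_p(m)$. The unmarked norm $\|h\|$ is the (essential) supremum.

**2. General smoothing splines.** Let $e_k(x)=e^{ikx}$ and $\hat v(k)=\int v e_{-k}\,dm$. Let $\mathscr P_\nu$ be the space of $2\pi$-periodic $v$ with $\sum k^{2\nu}|\hat v(k)|^2<\infty$, and let $\mathscr W$ consist of those $h\in\mathscr P_{2\nu}$ for which $h^{(2\nu)}$ is bounded. Let $L=P(D)$, where $P$ is a real monic polynomial of degree $\nu\ge1$. Then $L^*L$ multiplies $\hat v(k)$ by $Q(k)$, where

$$Q(\xi)=|P(i\xi)|^2$$

is an even polynomial. The set $Z$ of integer zeros of $Q$ has at most $\nu$ elements.

A *design* is a probability measure $\mu$ on the circle. Given $\lambda>0$ and a continuous $h$, the *smoothing spline* $Sh$ is the $g\in\mathscr P_\nu$ minimizing

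$$\int|g-h|^2d\mu+\lambda^{-2\nu}\|Lg\|_2^2 .$$

The design $\mu_n$ with equal masses at the $2n$ points $k\pi/n$ gives the lattice spline of [5], and $\mu=m$ gives the continuous spline. Put

$$a(u,v)=\sum Q(k)\hat u(k)\overline{\hat v(k)}+\lambda^{2\nu}\int u\bar v\,d\mu,\qquad E=\min_{\|v\|_2=1}a(v,v).$$

The spline is unique exactly when $E>0$, and only this case is considered. It always occurs when $L=D^\nu$. Define

$$\phi(\xi)=\left(\frac{E}{E+Q(\xi)}\right)^{1/2},\qquad [v]^2=\sum\frac{|\hat v(k)|^2}{\phi(k)^2}.$$

Since $a(v,v)$ is at least $E\|v\|_2^2$ and at least $\|Lv\|_2^2$,

$$a(v,v)\ge\tfrac12E\,[v]^2\ge\tfrac12E\|v\|_2^2. \tag{2}$$

Hence $\mathscr P_\nu$ is a Hilbert space under $a$, and there are real functions $G_x$ with $a(v,G_x)=v(x)$. The operator $Gf(x)=\int G_xf\,dm$ satisfies $a(Gf,v)=\int f\bar v\,dm$. It is compact and positive on $L_2(m)$, with norm $1/E$. The spline is characterized by $a(Sh,v)=\lambda^{2\nu}\int h\bar v\,d\mu$, so

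$$h-Sh=G(L^*Lh),\qquad h\in\mathscr W. \tag{3}$$

In particular $\|h-Sh\|_2\le E^{-1}\|L^*Lh\|_2$. Let $B$ be the least constant such that

$$\|h-Sh\|\le B\,\|L^*Lh\|\quad\text{for all }h\in\mathscr W,$$

and let

$$\kappa=EB .$$

Thus $\kappa$ is the factor lost in passing from the mean square bound to the uniform one. Since $S$ is real, $B$ is the same for real and for complex $h$. By (3), $B\le\sup_x\|G_x\|_1$. Rotating the design does not change $E$, so in bounding $\|G_x\|_1$ we may move $x$ to $0$.

For a sequence $b$ let

$$\omega(b,t)=\Big(\sum_k|b(k)-b(k-t)|^2\Big)^{1/2},\qquad \Omega(b)=\sum_t t^{-1/2}\omega(b,t).$$

*Sums over $t$ always run through $1,2,4,8,\cdots$.* Adding two geometric series gives

$$\sum_t t^{-1/2}\min(1,st)\le C\min(1,s)^{1/2},\qquad s>0. \tag{4}$$

The first lemma is the classical argument of Bernstein and Szász [17], with the circle and the integers interchanged.

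LEMMA 1. *For $u\in L_2(m)$, $\|u\|_1\le\frac12\Omega(\hat u)$.*

PROOF. The set $\pi/2t<|x|\le\pi/t$ has $m$-measure $1/2t$, and on it $|1-e_t|\ge2^{1/2}$. Since $\|(1-e_t)u\|_2=\omega(\hat u,t)$, the Schwarz inequality bounds the integral of $|u|$ over this set by $\frac12t^{-1/2}\omega(\hat u,t)$. Now sum over $t$. ∎

Let

$$\gamma=\sup_\xi\frac{|Q'(\xi)|}{E+Q(\xi)},\qquad N=\sum_k\phi(k)^2,\qquad I=\int_{-\infty}^\infty\phi(\xi)^2d\xi .$$

For $0<s<1$ the set $\{\phi^2>s\}$ consists of at most $\nu$ intervals. Counting the integers in it and integrating over $s$ gives $N\le\nu+I$.

THEOREM 1. *For all $L$, $\mu$ and $\lambda$ with $E>0$,*

$$\kappa\le C\,(N\min(1,\gamma))^{1/2}\le C(\nu+\gamma I)^{1/2}.$$

PROOF. Let $u=G_0$. By (2), $\frac12E[u]^2\le u(0)\le N^{1/2}[u]$, so $[u]\le2N^{1/2}/E$. Hence $\omega(\hat u,t)\le4N^{1/2}/E$ for every $t$.

Suppose $\gamma t\le1$, and put $w=u-e_tu$. For every $v$ we have $a(u,v)=\overline{v(0)}=a(u,e_{-t}v)$. The terms involving $\mu$ in $a(u,e_{-t}v)$ and $a(e_tu,v)$ are equal. Taking $v=w$ therefore gives

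$$a(w,w)=\sum_k\,(Q(k-t)-Q(k))\,\hat u(k-t)\,\overline{\hat w(k)} .$$

The function $\log(E+Q)$ has Lipschitz constant $\gamma$, so

$$|Q(k-t)-Q(k)|\le\frac{2E\sinh(\gamma t/2)}{\phi(k)\phi(k-t)}\le\frac{2E\gamma t}{\phi(k)\phi(k-t)} .$$

By (2) and the Schwarz inequality, $[w]\le4\gamma t[u]$. Since $\omega(\hat u,t)=\|w\|_2\le[w]$, we obtain for all $t$

$$\omega(\hat u,t)\le8\min(1,\gamma t)N^{1/2}/E .$$

Lemma 1 and (4) finish the proof. ∎

COROLLARY 1. *For every design and every $\lambda$ with $E>0$:*

(i) $\kappa\le C\nu^{1/2}$ *if* $L=D^\nu$;

(ii) $\kappa\le C_L$ *for any* $L$;

(iii) $\kappa\le C$ *for any $L$ of order* $\nu\le3$.

PROOF. Write $E=\Lambda^{2\nu}$. If $L=D^\nu$, then

$$\gamma\le2\nu/\Lambda,\qquad I\le4\Lambda, \tag{5}$$

which gives (i). For general $L$ and $E\ge1$, we have $E+Q(\xi)\ge c_L(\Lambda+|\xi|)^{2\nu}$ and $|Q'(\xi)|\le C_L(\Lambda+|\xi|)^{2\nu-1}$. Thus $\gamma\le C_L/\Lambda$ and $I\le C_L\Lambda$. If $E<1$, then $N\le\sum(1+Q(k))^{-1}$. This proves (ii).

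For (iii), let $w$ be the least distance from a zero of $E+Q$ to the real axis. Then $\gamma\le2\nu/w$, and it suffices to show that $I\le Cw$. If all the zeros are purely imaginary, then $\phi(\xi)^2\le w^2/(w^2+\xi^2)$, and this is clear.

Otherwise, since $E+Q$ is real and even, its zeros in the upper half plane are $\pm b+i\eta$ with $b>0$ and, when $\nu=3$, a point $id$. Put $d=\infty$ when $\nu=2$, and let $\rho^2=b^2+\eta^2$. Then $w=\min(\eta,d)$, and $E+Q$ is a constant multiple of $F(\xi)(1+\xi^2/d^2)$, where

$$F(\xi)=((\xi-b)^2+\eta^2)((\xi+b)^2+\eta^2)=\xi^4+2(\eta^2-b^2)\xi^2+\rho^4 .$$

If $b\le\eta$, then $\phi^2$ is bounded both by $(1+\xi^4/\rho^4)^{-1}$ and by $(1+\xi^2/d^2)^{-1}$. As $\rho\le2\eta$, this gives $I\le Cw$.

Let $b>\eta$. Comparing the factors with their values at $0$ and at $b$, we find

$$\phi(\xi)^2\le\frac{16\,\phi(0)^2}{1+\xi^2/d^2}\quad(0\le\xi\le\rho/2),\qquad \phi(\xi)^2\le\frac{16\,\phi(b)^2\eta^2}{(\xi-b)^2+\eta^2}\quad(\xi\ge\rho/2).$$

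Since $\phi\le1$, it follows that $I\le C\{\phi(0)\min(\rho,d)+\phi(b)\eta\}$. Moreover

$$\phi(0)^2/\phi(b)^2=\eta^2(4b^2+\eta^2)\rho^{-4}(1+b^2/d^2),$$

which lies between absolute multiples of $\eta^2/\min(\rho,d)^2$ because $b\le\rho\le2b$. The two terms in braces are therefore comparable. The first is at most $d$ and the second at most $\eta$, so $I\le Cw$. ∎

**3. Lattice and continuous smoothing splines.** In this section $\mu$ is $m$ or a rotation of $\mu_n$. We shall show that the differences of $E\hat G_0$ are bounded in mean square by those of $\phi$. The use of such a contraction to prove integrability goes back to Beurling [3].

The proof compares penalties that are not polynomials. Let $q$ be any nonnegative sequence with $q(k)\sim k^{2\nu}$ as $|k|\to\infty$, and let $a_q$ be the form $a$ with $q$ in place of $Q$. When $a_q$ is positive definite, define $u_q$ by $a_q(v,u_q)=v(0)$.

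Let the design points be $l\pi/n-x$, and put $\epsilon_k=e^{-ikx}$. Then $\int e_{j-k}\,d\mu$ equals $\epsilon_j\bar\epsilon_k$ if $j\equiv k\pmod{2n}$, and vanishes otherwise. With $y_k=\epsilon_k\hat u(k)$ and $b_k=\epsilon_ka_q(u,e_k)$, we get

$$q(k)y_k+\lambda^{2\nu}\sum_{j\equiv k}y_j=b_k .$$

On a residue class where $q>0$ and $b$ is bounded, the solution is

$$y_k=r_k\Big(b_k-V^{-1}\sum_{j\equiv k}r_jb_j\Big),\qquad r_k=\frac1{q(k)},\quad V=\lambda^{-2\nu}+\sum_{j\equiv k}r_j . \tag{6}$$

LEMMA 2. *If $a_q(v,v)\ge E\|v\|_2^2$ for all $v$, then $|\hat u_q(k)|\le4/(E+q(k))$.*

PROOF. Adding a constant to $q$ and letting it decrease to zero, we may assume $q>0$. It suffices to prove the two bounds $2/q(k)$ and $2/E$. For $\mu=m$ they follow from $\hat u_q(k)=1/(\lambda^{2\nu}+q(k))$.

For a lattice, (6) applies to $u_q$ with $b_j=\epsilon_j$ and gives

$$|\hat u_q(k)|=\frac{r_k}{V}\Big|\lambda^{-2\nu}\epsilon_k+\sum_{j\equiv k,\ j\ne k}r_j(\epsilon_k-\epsilon_j)\Big|\le2r_k\Big(1-\frac{r_k}V\Big).$$

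This is at most $2/q(k)$. Now define $z$ by $a_q(z,v)=\int e_k\bar v\,dm$. Then $\|z\|_2\le1/E$, while (6) shows that $\hat z(k)=r_k(1-r_k/V)$. This gives the bound $2/E$. ∎

The next lemma uses the relation between trace norms of Hankel operators and Besov norms, which is due to Peller [12]. We prove the part that is needed.

LEMMA 3. *For every $L$ and every $E>0$, $\Omega(\phi)\le C\nu$. If $L=D^\nu$, then $\Omega(\phi)\le C\log2\nu$.*

PROOF. Let $z_1,\cdots,z_\nu$ be the zeros of $E+Q$ in the upper half plane, and let $R(\xi)=E^{1/2}/\prod(\xi-z_j)$. On the real line $|R|=\phi\le1$, so $\Omega(\phi)\le\Omega(R)$. By partial fractions,

$$R(\xi)=\int_0^\infty p(y)e^{-i\xi y}dy,$$

where $p$ is a decaying solution of a constant coefficient equation of order $\nu$. The operator on $L_2(0,\infty)$ with kernel $p(y+y')$ therefore has rank at most $\nu$. By Plancherel's theorem its norm is at most $1$. Its singular value expansion writes $p(y+y')$ as a sum of at most $\nu$ products $f(y)g(y')$, with $f$ and $g$ in the unit ball of $L_2(0,\infty)$.

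Let $T$ run through all integer powers of $2$, positive and negative. Put $J_T=(T/4,2T]$ and $\alpha_T^2=\int_T^{2T}|p|^2dy$. Each point of $(0,\infty)$ lies in three of the $J_T$. Applying the Schwarz inequality to each product,

$$\sum_T(T/2)^{1/2}\alpha_T\le\sum_T\Big(\int_{J_T}\int_{J_T}|p(y+y')|^2dy\,dy'\Big)^{1/2}\le3\nu . \tag{7}$$

Let $R_T$ be the part of the integral for $R$ taken over $(T,2T]$. If $f$ is supported in an interval of length $T$, folding it back onto one period gives

$$\sum_k\Big|\int f(y)e^{-iky}dy\Big|^2\le(2\pi+T)\int|f|^2dy .$$

Taking $f=(1-e_t)p$ on $(T,2T]$, we obtain $\omega(R_T,t)\le2(2\pi+T)^{1/2}\min(1,tT)\,\alpha_T$. By (4), $\Omega(R_T)\le CT^{1/2}\alpha_T$. The first assertion now follows from (7).

Let $L=D^\nu$ and $E=\Lambda^{2\nu}$. Then $\phi$ has total variation $2$, so $\sum_k|\phi(k)-\phi(k-t)|\le2t$. By (5), each term is at most $\min(1,\nu t/\Lambda)$. Also $\omega(\phi,t)^2\le4N\le4(1+4\Lambda)$, since $\phi$ is unimodal. Thus

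$$t^{-1}\omega(\phi,t)^2\le C\min\{\nu t/\Lambda,\ 1,\ (1+\Lambda)/t\}.$$

The terms of $\Omega(\phi)$ with $t<\Lambda/\nu$ or $t>1+\Lambda$ have bounded sum. At most $C\log2\nu$ terms remain, and each is bounded. ∎

THEOREM 2. *If $\mu=\mu_n$ or $\mu=m$, and $E>0$, then $\kappa\le16\,\Omega(\phi)$. Hence $\kappa\le C\nu$ for every $L$, and $\kappa\le C\log2\nu$ for $L=D^\nu$.*

PROOF. Rotate the design as before, let $u=G_0$, and fix $t$. Put

$$q_1(k)=Q(k),\qquad q_2(k)=Q(k-t),\qquad q=\max(q_1,q_2).$$

Since $a_{q_2}(v,v')=a(e_{-t}v,e_{-t}v')$, we have $u_{q_1}=u$ and $u_{q_2}=e_tu$, and all three forms are bounded below by $E\|v\|_2^2$. Let $\phi_i=(E/(E+q_i))^{1/2}$ and $\psi=\min(\phi_1,\phi_2)$.

For $i=1,2$ the function $w=u_{q_i}-u_q$ satisfies

$$a_{q_i}(w,w)=a_q(u_q,w)-a_{q_i}(u_q,w)=\sum_k(q(k)-q_i(k))\,\hat u_q(k)\,\overline{\hat w(k)} .$$

By Lemma 2,

$$(q-q_i)|\hat u_q|\le4(1-\psi^2/\phi_i^2)\le8|\phi_1-\phi_2|/\phi_i .$$

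Inequality (2) holds for $a_{q_i}$ with $\phi_i$ in place of $\phi$. Together with the Schwarz inequality it yields $\|w\|_2\le16\,\omega(\phi,t)/E$. Adding the cases $i=1,2$,

$$\omega(\hat u,t)=\|u_{q_1}-u_{q_2}\|_2\le32\,\omega(\phi,t)/E .$$

Lemmas 1 and 3 complete the proof. ∎

To put this in the form (1), introduce the aliasing sum

$$\rho_n=\max_{|j|\le n}\ \sum_{l\ne0}1/Q(j+2nl).$$

It is finite, and at most $C_Ln^{-2\nu}$, when $n$ exceeds every element of $Z$.

COROLLARY 2. *For such $n$, every $\lambda>0$ and every $h\in\mathscr W$, the lattice spline satisfies*

$$\|h-Sh\|\le C\nu\,(\lambda^{-2\nu}+\rho_n)\,\|L^*Lh\| .$$

*If $L=D^\nu$, then*

$$\|h-Sh\|\le C\log(2\nu)\,(\lambda^{-2\nu}+n^{-2\nu})\,\|h^{(2\nu)}\| .$$

*For the continuous spline the terms $\rho_n$ and $n^{-2\nu}$ are omitted.*

PROOF. For $\mu=m$ we have $E\ge\lambda^{2\nu}$. For $\mu_n$, first suppose that $Z$ is empty. By (6), the matrix of $G$ in the basis $(e_k)$ is symmetric, with absolute row sums

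$$\frac{r_k}V\Big(\lambda^{-2\nu}+2\sum_{j\equiv k,\ j\ne k}r_j\Big).$$

This is at most $\lambda^{-2\nu}+2\rho_n$ if $-n<k\le n$, and at most $2r_k\le2\rho_n$ otherwise. Hence

$$1/E\le\lambda^{-2\nu}+2\rho_n . \tag{8}$$

In general, add a constant to $Q$ and let it decrease to zero. When $L=D^\nu$ we have $\rho_n\le2n^{-2\nu}\sum_{l\ge1}(2l-1)^{-2}$. Now apply Theorem 2. ∎

Since $\|L^*Lh\|\le\sum Q(k)|\hat h(k)|$, this corollary contains (1).

**4. Saturation.** We return to an arbitrary design and extend it periodically to the line. Define its *bandwidth* by

$$\ell=\inf\{s>0:\ \lambda^{2\nu}s^{2\nu-1}\mu([y,y+s])\ge1\text{ for all }y\}.$$

The condition in braces holds for every $s>\ell$. Averaging over $y$ shows that $\ell\ge1/\lambda$. For $\mu_n$ the bandwidth has the order of $1/\lambda+1/n$. Lengths of this kind are a standard means of estimating a least eigenvalue; see Maz'ya [10].

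THEOREM 3. *There is an $\ell_L>0$, depending only on $L$, such that for every design and every $\lambda$ with $\ell\le\ell_L$, the spline is unique and*

$$c_L\,\ell^{2\nu}\le\sup\{\|h-Sh\|:\ h\in\mathscr W,\ \|L^*Lh\|\le1\}\le C_L\,\ell^{2\nu}.$$

*Whatever the value of $\ell$, $B\ge c_L\min(\ell,1)^{2\nu}$ provided $E>0$.*

PROOF. Let $s=2\ell$ and $J=[y,y+s]$. For $v\in\mathscr P_\nu$ and $z\in J$,

$$|v(y)|^2\le2|v(z)|^2+2s\int_J|v'|^2dx .$$

Average over $z\in J$ with respect to $\mu$, use $1/\mu(J)\le\lambda^{2\nu}s^{2\nu-1}$, and integrate in $y$. The result is

$$\|v\|_2^2\le s^{2\nu}\lambda^{2\nu}\int|v|^2d\mu+2s^2\|v'\|_2^2 .$$

Now $2s^2k^2\le\frac12+\frac12(2sk)^{2\nu}\le\frac12+C_Ls^{2\nu}(1+Q(k))$. If $C_Ls^{2\nu}\le\frac14$, it follows that $E\ge c_L\ell^{-2\nu}$. Corollary 1(ii) gives the upper bound.

For the lower bound, let $\Pi$ be the projection that deletes the frequencies in $Z$, so that $\|\Pi f\|\le(1+\nu)\|f\|$. Let $\beta>0$ be the largest eigenvalue of $\Pi G\Pi$, with eigenfunction $f$. Then $f\in\mathscr P_\nu$ and $f=\Pi f$, so $f=L^*Lh$ for some $h\in\mathscr W$. By (3),

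$$\beta\|f\|=\|\Pi Gf\|\le(1+\nu)B\|f\| .$$

It remains to bound $\beta$ below. Put $s=\frac12\min(\ell,1)$. Some arc $J$ of length $s$ has $\lambda^{2\nu}\mu(J)<s^{1-2\nu}$. Rescale a fixed smooth bump function to obtain $u$ supported in $J$ with $\|u\|_2=1$. Since

$$\sum_{j=1}^{2\nu}\sum_{k\in Z}|\hat u(k-j)|^2\le\nu,$$

one of the functions $v=e_ju$, $1\le j\le2\nu$, has $\|\Pi v\|_2^2\ge\frac12$. By scaling and the choice of $J$, $a(v,v)\le C_Ls^{-2\nu}$. Finally

$$\|\Pi v\|_2^4=|a(G\Pi v,v)|^2\le\beta\,\|\Pi v\|_2^2\;a(v,v),$$

so $\beta\ge c_Ls^{2\nu}$. ∎

COROLLARY 3. *Fix $L$, let $\lambda\to\infty$ through a sequence, and let the design depend on $\lambda$ in any way for which $E>0$.*

(i) *$B=O(\lambda^{-2\nu})$ if, and only if, there is an $A\ge1$ such that, for all large $\lambda$, every closed arc of length $A/\lambda$ has mass at least $1/(A\lambda)$.*

(ii) *If the designs converge weakly to $m$, and $h$ is continuous with $\|h-Sh\|=O(\lambda^{-2\nu})$, then $h\in\mathscr W$ and $\|L^*Lh\|\le\liminf\lambda^{2\nu}\|h-Sh\|$.*

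PROOF. The condition in (i) is equivalent to $\ell=O(1/\lambda)$, so Theorem 3 applies. For (ii), let $v$ be a trigonometric polynomial. Then

$$\int Sh\;\overline{L^*Lv}\,dm=\lambda^{2\nu}\int(h-Sh)\bar v\,d\mu .$$

In the limit, $|\int h\,\overline{L^*Lv}\,dm|\le\|v\|_1\liminf\lambda^{2\nu}\|h-Sh\|$. The distribution $L^*Lh$ is therefore a function with the stated bound. It follows that $h\in\mathscr P_{2\nu}$. Its derivatives of order below $2\nu$ are then bounded, and hence so is $h^{(2\nu)}$. ∎

Thus only a shortage of observations on some arc can destroy full saturation. Clusters and heavy weights cannot.

**5. Dependence on the order.** We now show that Corollary 1 and Theorem 2 give the true dependence on $\nu$.

THEOREM 4. *The supremum of $\kappa$ over the operators and designs indicated, and over all $\lambda$ with $E>0$, lies between two positive absolute multiples of the entry in the following table.*

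| | all lattices $\mu_n$ | all designs |
|---|---|---|
| $L=D^\nu$ | $\log2\nu$ | $\nu^{1/2}$ |
| all $L$ of order $\nu$ | $\nu$ | $1$ if $\nu\le3$; $\ \infty$ if $\nu\ge4$ |

PROOF. The upper bounds have been proved. Each supremum is positive by Theorem 3, so for the finite entries we need only consider large $\nu$.

We first reduce the lattice entries to a computation with a multiplier. Fix $L$ and $\lambda$, put $M=\lambda^{2\nu}/(\lambda^{2\nu}+Q)$, and let $n\to\infty$. By (8), $\liminf E\ge\lambda^{2\nu}$. For fixed $k\notin Z$, (6) gives $\lambda^{2\nu}\hat G_0(k)=r_k/V\to M(k)$, and by Lemma 2 these coefficients are uniformly bounded. Any smooth $f\neq0$ with $\hat f=0$ on $Z$ is of the form $L^*Lh$. For such $f$, (3) gives

$$\liminf_n\kappa\ge\liminf_n\lambda^{2\nu}B\ge\Big|\sum_kM(k)\hat f(k)\Big|\Big/\|f\| . \tag{9}$$

(a) *Lattices, $L=D^\nu$.* Take $\lambda=\nu$ and Fejér's polynomial

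$$f=\sum_{j=1}^{\nu-1}\frac{e_{\nu-j}-e_{\nu+j}}j .$$

The partial sums of $\sum j^{-1}\sin jx$ are uniformly bounded [17], so $\|f\|\le C$. Also $M(\nu-j)\ge1/(1+e^{-2})$ and $M(\nu+j)\le\frac15$. The right side of (9) is therefore at least $c\log\nu$.

(b) *Lattices, general $L$.* Write $\nu=2J+\epsilon$ with $\epsilon=0$ or $1$, and let

$$p(\xi)=\xi^\epsilon\prod_{j=1}^J(\xi^2-A^{2j}),\qquad b_j=|p'(A^j)| .$$

As $A\to\infty$, $b_{j+1}/b_j\sim A^{2j-1+\epsilon}$. Fix an integer $A\ge2$ for which all these ratios exceed $2$. For large irrational $R$ take

$$L=D^\epsilon\prod_{j=1}^J(D^2+R^2A^{2j}),\qquad\lambda^{2\nu}=R^{2\nu-1},\qquad w_j=R^{1/2}/b_j .$$

Then $Z\subset\{0\}$ and $M(\xi)=1/(1+Rp(\xi/R)^2)$. As $R\to\infty$, $M(RA^j+w_js)\to1/(1+s^2)$ locally uniformly in $s$.

Fix a smooth nonzero $\chi$ supported in $(1,2)$, with $0\le\chi\le1$, and let $\tilde\chi(s)=\int\chi(y)e^{-isy}dy$. For $|x|\le\pi$ put $f_j(x)=\chi(w_jx)\exp(iRA^jx)$. For large $R$ these functions have disjoint supports inside $(0,\pi)$, and

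$$\sum_kM(k)\hat f_j(k)=\frac1{2\pi w_j}\sum_kM(k)\,\tilde\chi\Big(\frac{k-RA^j}{w_j}\Big)\to\frac1{2\pi}\int\frac{\tilde\chi(s)}{1+s^2}\,ds=\frac12\int\chi(y)e^{-y}dy .$$

The Riemann sums converge because $0\le M\le1$ and $\tilde\chi$ decreases rapidly. Now $f=\sum f_j$ has $\|f\|\le1$ and $\hat f(0)\to0$. Applying (9) to $f-\hat f(0)$ gives the lower bound $cJ$.

(c) *General designs, $L=D^\nu$.* We put the design at the zeros of a peaked polynomial, a device suggested by work on Steklov's problem for orthogonal polynomials [2]. Let $\nu\ge3$ and $\epsilon=\nu^{-1/2}$, and define

$$\Theta(z)=1+z^{2\nu}+\epsilon(1-z^{2\nu})\frac{1+z}{1-z},$$

$$T(x)=e^{i\nu x}\Theta(e^{-ix})=2\cos\nu x+2\epsilon\sin\nu x\cot(x/2).$$

Then $T=h+\tau$, where

$$h=2(1+\epsilon)\cos\nu x,\qquad\tau=2\epsilon\sum_{|k|<\nu}e_k .$$

In particular $\|T\|_2\le4$ and $T(0)\ge4\nu^{1/2}$. The sign of $T(j\pi/\nu)$ is $(-1)^j$, so $T$ has $2\nu$ simple zeros in a period. Let $\mu$ give them equal masses.

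We claim that every $u\in\mathscr P_\nu$ vanishing at these zeros satisfies

$$\|u\|_2\le C\nu^{-\nu}\|u^{(\nu)}\|_2 . \tag{10}$$

By density we may take $u$ to be a trigonometric polynomial. Then $u=Tv$ for another trigonometric polynomial $v$. For $|z|<1$ and $\zeta=z^{2\nu}$,

$$\operatorname{Re}\frac{\Theta(z)}{1-\zeta}\ge\operatorname{Re}\frac{1+\zeta}{1-\zeta}=\frac{1-|\zeta|^2}{|1-\zeta|^2},$$

so $|\Theta(z)|\ge1-|z|$. By Cauchy's estimate, $1/\Theta(z)=\sum d_jz^j$ with $|d_j|\le e(j+1)$. Inverting the convolution that expresses $\hat u$ through $\hat v$, and using the evenness of $T$, we get the finite sums

$$\hat v(\pm k)=\sum_{j\ge0}d_j\,\hat u(\pm(\nu+k+j)),\qquad k\ge0 .$$

Consequently

$$\|v\|\le e\sum_{j\ge0}(j+1)^2\big(|\hat u(\nu+j)|+|\hat u(-\nu-j)|\big)\le C\nu^{-\nu}\|u^{(\nu)}\|_2\Big(\sum_{j\ge0}\frac{(j+1)^4}{(1+j/\nu)^{2\nu}}\Big)^{1/2}.$$

The last series is bounded because $(1+j/\nu)^\nu\ge(1+j/3)^3$. Since $\|u\|_2\le4\|v\|$, (10) follows.

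Let $\lambda\to\infty$. Testing with $T$ shows that $E$ stays bounded. The normalized minimizers defining $E$ thus have a subsequence converging uniformly, and weakly in $\mathscr P_\nu$, to a function that vanishes at the design points. By (10) we can therefore fix $\lambda$ so large that $E\ge c\nu^{2\nu}$.

Since $ST=0$, we have $h-Sh=T-w$ with $w=\tau-S\tau$. By (3), $a(w,w)=\int\tau^{(\nu)}\bar w^{(\nu)}dm$, and hence

$$a(w,w)\le\|\tau^{(\nu)}\|_2^2\le4\nu^{2\nu-1}.$$

The Schwarz inequality, (2) and the bound on $E$ give

$$|w(0)|^2\le C\,a(w,w)\sum_k(\nu^{2\nu}+k^{2\nu})^{-1}\le C .$$

Thus $\|h-Sh\|\ge4\nu^{1/2}-C$, while $\|h^{(2\nu)}\|\le4\nu^{2\nu}$. It follows that $\kappa\ge c\nu^{1/2}$ for large $\nu$.

(d) *General designs and general $L$, $\nu\ge4$.* In this part constants may depend on $\nu$. For a large integer $K$ let

$$L=D^{\nu-2}\big(D^2+(K+\tfrac12)^2\big),\qquad E_0=Q(K)=K^{2\nu-4}(K+\tfrac14)^2,\qquad\Lambda=K^{(\nu-3)/(\nu-2)},$$

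and put $M_j=E_0/(E_0+Q(j))$. For $1\le j\le K/2$ the ratio $Q(j)/E_0$ lies between constant multiples of $(j/\Lambda)^{2\nu-4}$. For $j>K/2$ it is at least $c(j-K-\frac12)^2$. Since $2\nu-4\ge4$,

$$M_j\ge c\quad(1\le j\le\Lambda),\qquad\sum_{1\le j\le K/2}j^2M_j\le C\Lambda^3,\qquad\sum_{j>K/2}M_j\le C .$$

Let $\delta$ be the least odd multiple of $\pi/2K$ with $\delta\ge\Lambda^{-3/2}$. Then $\Lambda\delta\le\Lambda^{-1/2}+\pi\Lambda/K\to0$ as $K\to\infty$. Define

$$F(x)=\sum_{j\ge1}M_j\sin j\delta\,\sin jx .$$

We have $0<F(\delta)\le C(\Lambda^3\delta^2+1)\le C\Lambda^3\delta^2$. On the other hand, the Fejér mean of $F$ of order $\lfloor\Lambda\rfloor$ has derivative at least $c\Lambda^3\delta$ at the origin. Bernstein's inequality then gives $\|F\|\ge c\Lambda^2\delta$. Thus $\|F\|/F(\delta)\to\infty$.

Choose $\lambda$ and $\mu$ so that $\lambda^{2\nu}\mu$ is $E_0m$ plus a mass $A=E_0/(4F(\delta))$ at each of the points $\pm\delta$. Then $E\ge E_0$. Let $h=\sin Kx$, so that $L^*Lh=E_0h$ and $|h(\delta)|=1$. By symmetry $w=h-Sh$ is odd. Testing $a(w,v)=E_0\int h\bar v\,dm$ with $v=\sin jx$, $j\ge1$, gives

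$$w=\tfrac12h-(4A/E_0)\,w(\delta)F=\tfrac12h-w(\delta)F/F(\delta).$$

At $x=\delta$ this yields $w(\delta)=h(\delta)/4$. Hence

$$\kappa\ge\|w\|\ge\frac{\|F\|}{4F(\delta)}-\frac12\to\infty .\qquad∎$$

By (9), parts (a) and (b) also show that the factors $\log2\nu$ and $\nu$ in Corollary 2 are of the best possible order.

Cogburn and Davis observed that raising $\nu$ improves the saturation but draws the smoothing kernel toward the Dirichlet kernel. Theorem 4 measures what this costs in bias. With $L=D^\nu$ on a lattice the cost is logarithmic at worst. Irregular spacing can raise it to $\nu^{1/2}$, and a penalty tuned to many frequencies can raise it to $\nu$. From the fourth order on, the two together can make it arbitrarily large.

**6. Estimation of a spectral density.** Let $X_1,X_2,\cdots$ be a second order stationary sequence with mean zero and spectral density $f\in\mathscr W$, normalized so that $\hat f(k)$ is the covariance at lag $k$. The periodogram $p_n$ of the first $n$ observations has as its mean the Fejér sum

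$$f_n=\sum_{|k|<n}(1-|k|/n)\hat f(k)e_k .$$

Estimate $f$ by $Sp_n$, using a nonrandom $\lambda$ and a nonrandom design of frequencies with $E>0$. The mean of the estimator is $Sf_n$. Since the Fejér kernel is positive with integral one, $\|L^*Lf_n\|\le\|L^*Lf\|$. The bias therefore satisfies

$$\|Sf_n-f\|\le\frac1n\sum_k|k\hat f(k)|+B\,\|L^*Lf\| .$$

The first term belongs to the periodogram, and the second is bounded by Corollary 2 or Theorem 3. By Corollary 3, ordinates may be discarded or reweighted, for example near known seasonal frequencies, without changing the order $\lambda^{-2\nu}$ of the second term. It suffices that, for some fixed $A\ge1$, every band of width $A/\lambda$ retain weight at least $1/(A\lambda)$.
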